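# EXPONENTIALLY LONG CENTRAL PATHS IN A DISCRETIZED ELLIPTIC CONTROL PROBLEM WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prüfert, Tröltzsch, and Weiser proved linear convergence in function space of an interior point method for Lavrentiev regularized elliptic control. They implemented it with linear finite elements, a consistent mass matrix, and a nodal barrier term. We bound the worst-case cost of following the central path of this discrete scheme on a convex polygon or polyhedron in $\mathbb R^N$, $N\in\{2,3\}$. Let the mesh size $h$ and the Lavrentiev parameter $\lambda$ satisfy $h^2|\ln h|\le\lambda\le ch^{3/2}$. On a class of periodic meshes that includes the uniform chevron mesh, we construct bounded, mesh dependent data for which the barrier parameter is halved and doubled $\exp(c(h^3/\lambda^2)^N)$ times along the path. The same holds for every curve that follows the path within a neighborhood of width $h^N$. An upper bound, valid on all quasi-uniform meshes, shows that the exponent in the resulting step count is sharp up to a factor $|\ln h|$.

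**Key words.** interior point method, central path, lower bound, Lavrentiev regularization, finite elements

**AMS subject classifications.** 90C51, 49M25, 65N30, 90C33

## 1. Introduction.

Interior point methods for optimal control are often analyzed in function space, in the expectation that the rates found there persist on fine meshes. Weiser [18] obtained linear convergence of a short-step method in this setting. Barrier methods for pure state constraints were studied by Schiela [16] and by Kruse and Ulbrich [9].

Prüfert, Tröltzsch, and Weiser [15] combined the logarithmic barrier with the Lavrentiev regularization of [11]. Their method converges linearly if every Newton correction has a fixed relative accuracy. As they point out, a fixed mesh provides this accuracy only down to some positive value of the barrier parameter $\mu$. Their computations solve a nodal system, [15, (6.9)], on a single mesh down to $\mu=10^{-12}$. One may therefore ask whether the accuracy requirement can be dropped. Can the central path of the discrete system itself be followed at a linear rate, or at least in polynomially many steps?

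A convex quadratic program with $n$ constraints needs $O(\sqrt n)$ steps per halving of $\mu$ [13]. Accordingly, the long central paths known in linear programming rely on exponentially many constraints [4] or on extremely large coefficients [1]. Exponentially long pivoting paths for complementarity problems are classical [12], but use matrices designed for the purpose. In discretized control problems, Papadopoulos and Hintermüller [14] report iteration counts of active set methods that grow by a factor with each refinement. Wachsmuth and Wachsmuth [17] show that nodal constraints on higher order elements can lead to infeasible limits. We know of no earlier superpolynomial lower bound for the scheme of [15].

We show that the answer to the question is negative. On suitable periodic meshes, and for $h^2|\ln h|\le\lambda\le ch^{3/2}$, the worst-case number $\mathcal L$ of steps satisfies
$$c\,(h^3/\lambda^2)^N\le\ln\mathcal L\le C\,(h^3/\lambda^2)^N\,|\ln h|. \tag{1.1}$$
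Here the data are bounded, $\mu$ is reduced from $1$ to a fixed power of $h$, and a step is any line segment in a neighborhood of width $h^N$ of the path. Steps that increase $\mu$ are allowed. At $\lambda=h^2|\ln h|$, the lower bound is $\mathcal L\ge\exp(cn/\ln^{2N}n)$, where $n$ is the number of nodes. Only the bound $y_c$ is designed; the matrices are the standard ones.

The cause is that the scheme tests the constraint at a node, while the multiplier acts at the centroid of the associated hat function. If two layers of nodes have their centroids in reverse order, they act like a hinge of negative stiffness in an elastic plate. From such hinges we build many almost independent switches with nested hysteresis intervals. The multiplication of turns by nested zigzags is familiar from the mountain climbing problem [7]. Counting segments in a neighborhood follows [1], and the upper bound uses the idea of determining modes, cf. [5].

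Section 2 introduces the scheme. Section 3 proves a stability estimate and the existence of a path. The upper and lower bounds follow in Sections 4 and 5. Section 6 gives examples of meshes, and Section 7 discusses the dependence on $\lambda$.

Our results do not contradict the function space theorems of [15]. The hard data depend on $h$ and $\lambda$, and the oscillations occur where $\mu$ is a high power of $h$. The lower bound does not cover the exact Friedrichs–Keller mesh used in [15], but it covers arbitrarily small periodic perturbations of it.

## 2. Problem setting.

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded convex polygon or polyhedron. For fixed $\nu>0$ and $0<\lambda\le1$, consider
$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2$$
subject to
$$-\Delta y+y=u\ \text{ in }\Omega,\qquad\partial_ny=0\ \text{ on }\partial\Omega,\qquad y+\lambda u\ge y_c\ \text{ in }\Omega .$$
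We use conforming simplicial meshes in which every simplex has diameter at most $h\le1/2$ and contains a ball of radius $\varrho h$, with $\varrho>0$ fixed. The space $V_h$ of continuous piecewise linear functions has nodes $x_i$ and hat functions $\phi_i$, $1\le i\le n$.

**Notations.** The norm and inner product of $L^2$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $a^\pm=\max(\pm a,0)$. Elements of $V_h$ are identified with their nodal vectors, and operators on $V_h$ with their matrices. We put
$$m_i=\int\phi_i,\qquad\bar g_i=\frac{(g,\phi_i)}{m_i},\qquad\bar x_i=\frac1{m_i}\int x\,\phi_i .$$
The vector $\bar x_i-x_i$ is the *offset* of the node. Constants may depend on $\Omega,\nu,\varrho$, but never on $h$ or $\lambda$.

Let $\mathbf K$ and $\mathbf M$ be the stiffness and mass matrices, and let $y_d,y_c\in V_h$. System (6.9) of [15], with zero desired control, reads
$$(\mathbf K+\mathbf M)y=\mathbf Mu,\qquad(\mathbf K+\mathbf M)\mathbf p=\mathbf M(y-y_d-\eta),\qquad\nu u+\mathbf p=\lambda\eta,\qquad\eta_i=\mu/s_i,$$
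where $s=y+\lambda u-y_c>0$. Define
$$S_h=(\mathbf K+\mathbf M)^{-1}\mathbf M,\quad D=(S_h+\lambda)^{-1},\quad H=D^2(S_h^2+\nu),\quad q=Hy_c-DS_hy_d .$$
Eliminating $y,u,\mathbf p$ gives $\eta=Hs+q$, so the system becomes
$$s_i\,(Hs+q)_i=\mu,\qquad s_i>0,\qquad1\le i\le n. \tag{2.1}$$
For $0\le\vartheta<1$, its solution set has the neighborhood
$$\mathcal N_\vartheta=\{(s,\mu):\ s>0,\ \mu>0,\ |s_i(Hs+q)_i-\mu|\le\vartheta\mu\ \text{ for all }i\}.$$

The operator $H$ is self-adjoint and positive definite in $L^2$, and we write $\|v\|_H^2=(v,Hv)$. Its nodal matrix is in general not symmetric.

Let $S$ be the solution operator of the state equation. Convexity gives $\|Sf\|_{H^2}\le C\|f\|$ [8, Theorem 3.2.1.3], and hence $\|Sf-S_hf\|\le Ch^2\|f\|$ for the Galerkin approximation [2].

With each $v\in V_h$ we associate $\eta=Hv$, $u=Dv$, and $f=u+\nu^{-1}\lambda(\eta-S_hu)$. From $(S_h+\lambda)\eta=(S_h^2+\nu)u$ we obtain
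$$v=\nu^{-1}\lambda^2\eta+w,\qquad w:=S_hf,\qquad z:=Sf. \tag{2.2}$$
Since $0\le S_h\le1$ and $\|v\|_H^2\ge\nu\|u\|^2$,
$$\|v\|+\lambda\|\eta\|+\|\nabla^2z\|+h^{-2}\|w-z\|\le C\|v\|_H. \tag{2.3}$$
Let $U_i=\Omega\cap B(x_i,h)$. The Bramble–Hilbert lemma and an inverse estimate yield affine functions $l_i$ and numbers $d_i\ge0$ such that
$$\begin{gathered}|z-l_i|\le d_i\ \text{ on }U_i,\qquad|w-l_i|\le d_i\ \text{ on }\operatorname{supp}\phi_i,\\ \|\nabla(z-l_i)\|_{L^2(U_i)}\le h^{N/2-1}d_i,\qquad\sum_id_i^2\le Ch^{4-N}\|v\|_H^2 .\end{gathered} \tag{2.4}$$
Indeed, one can take $d_i=Ch^{-N/2}(h^2\|\nabla^2z\|_{L^2(U_i)}+\|w-z\|_{L^2(U_i)})$.

All results are governed by the length
$$r=\lambda^2/h^3 .$$

## 3. Existence of the discrete central path.

System (2.1) need not be monotone. The following estimate takes the place of monotonicity. Only the negative part of $v$ enters its last term.

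**Lemma 3.1.** *There are constants $C_0\ge1$ and $C$ such that, for $\lambda\ge C_0h^2$ and all $v\in V_h$,*
$$\|v\|_H^2\le C\sum_im_i\big(v_i(Hv)_i\big)^++Cr^{-4}\|v^-\|^2. \tag{3.1}$$

*Proof.* (i) *Reduction to nodes near the zero set of $w$.* Put $o_i=|\bar w_i-w_i|$. By (2.2) and $\|\eta\|^2\le\sum m_i\eta_i^2$,
$$\|v\|_H^2\le\sum_im_i\big(\eta_iv_i+|\eta_i|o_i\big).$$
For $L\ge1$, let $Z=\{i:|w_i|<Lo_i\}$. If $i\notin Z$, then
$$|\eta_i|o_i\le L^{-1}\big(|\eta_iv_i|+\nu^{-1}\lambda^2\eta_i^2\big).$$
If $i\in Z$, we use instead
$$|\eta_i|o_i\le L^{-1}\nu^{-1}\lambda^2\eta_i^2+L\nu\lambda^{-2}o_i^2 .$$
Since $\lambda^2\sum m_i\eta_i^2\le C\|v\|_H^2$, a sufficiently large fixed $L$ gives
$$\|v\|_H^2\le4\sum_im_i(\eta_iv_i)^++C\lambda^{-2}\sum_{i\in Z}m_io_i^2. \tag{3.2}$$

(ii) *Passage to $z$.* Set $\tau=(4L+4)h$ and $E=\{|z|\le\tau|\nabla z|\}$. By (2.4), $o_i\le h|\nabla l_i|+2d_i$.

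Let $i\in Z$ satisfy $h|\nabla l_i|>C'd_i$, with a large constant $C'$. Then $o_i\le2h|\nabla l_i|$, and $|z|\le(2L+2)h|\nabla l_i|$ on $U_i$. By Chebyshev's inequality, $|\nabla z|\ge|\nabla l_i|/2$ on at least half of $U_i$, and that half lies in $E$. For all other $i\in Z$ we have $o_i\le Cd_i$. The sets $U_i$ have bounded overlap, so
$$\sum_{i\in Z}m_io_i^2\le Ch^4\|v\|_H^2+Ch^2\int_E|\nabla z|^2. \tag{3.3}$$

(iii) *Estimate of the integral.* The function
$$\chi=\min\big(0,\max(z-\tau|\nabla z|,\,-2\tau|\nabla z|)\big)$$
belongs to $H^1(\Omega)$. It equals $z-\tau|\nabla z|$ on $E$ and $-2\tau|\nabla z|$ on $\{z<0\}\setminus E$, and it vanishes elsewhere. The Neumann condition gives $\int\nabla\chi\cdot\nabla z=-\int\chi\Delta z$. Therefore
$$\int_E|\nabla z|^2\le C\tau\int_{E\cup\{z<0\}}|\nabla z|\,|\nabla^2z| .$$
Using also $\|\nabla z^-\|^2=\int z^-\Delta z$, we find
$$\int_E|\nabla z|^2\le Ch^2\|v\|_H^2+Ch\|z^-\|^{1/2}\|v\|_H^{3/2}.$$
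By (3.3) and Young's inequality, the last term of (3.2) is at most
$$\big(\tfrac14+Ch^4\lambda^{-2}\big)\|v\|_H^2+Cr^{-4}\|z^-\|^2 .$$
Finally, $\|z^-\|\le\|v^-\|+C\lambda\|v\|_H$ and $\lambda r^{-2}=(h^2/\lambda)^3$. For large $C_0$, all multiples of $\|v\|_H^2$ on the right can be absorbed. ∎

From now on we assume $\lambda\ge C_0h^2$.

**Corollary 3.2.** *If $s>0$ and $s_i(Hs+q)_i\le2\mu$ for all $i$, then $\|s\|\le C(\sqrt\mu+\|q^-\|_\infty)$.*

*Proof.* We have $s_i(Hs)_i\le2\mu+\|q^-\|_\infty s_i$. Hence (3.1) gives $\|s\|^2\le C(\mu+\|q^-\|_\infty\|s\|)$. ∎

**Theorem 3.3.** *For all data and all $0<\mu_1<\mu_2$, some continuous curve in $\mathcal N_0$ joins $\mu=\mu_2$ to $\mu=\mu_1$ within $\mu_1\le\mu\le\mu_2$.*

*Proof.* Fix $\theta_0$ larger than the Euclidean norm of $H$. By Corollary 3.2, the zeros of $s\mapsto(H+\theta)s+q-\mu/s$ stay in a compact subset of the open orthant for $0\le\theta\le\theta_0$ and $\mu_1\le\mu\le\mu_2$. At $\theta=\theta_0$, we deform $H$ and $q$ linearly to zero. The zeros stay in a compact subset, as scalar multiplication by $s$ shows. The resulting map $\theta_0s-\mu/s$ has degree one.

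By the Leray–Schauder continuation principle [10], a connected set of solutions joins $\mu_2$ to $\mu_1$. The solution set is semialgebraic, so its components are path connected. ∎

## 4. An upper bound for the number of steps.

The next theorem asserts that a polygon of the stated size exists. It does not provide an algorithm for finding it.

**Theorem 4.1.** *Let $\lambda\ge C_0h^2$ with $C_0$ sufficiently large. Let $\|y_d\|_\infty,\|y_c\|_\infty\le1$ and $0<\vartheta,\varepsilon<1$. Then $\mathcal N_\vartheta$ contains a polygon from $\mu=1$ to $\mu=\varepsilon$ with at most $(h\vartheta\varepsilon)^{-C(1+r^{-N})}$ segments.*

*Proof.* Put $K=(h\vartheta\varepsilon)^{-1}$. By Corollary 3.2 and inverse estimates, all solutions with $\varepsilon\le\mu\le1$ satisfy $K^{-C}\le s_i\le K^C$. Take two of them, $(s,\mu)$ and $(s',\mu')$, and put $v=s-s'$. Then
$$v_i(Hv)_i=v_i\,(\mu/s_i-\mu'/s_i')\le K^C|v_i|\,|\mu-\mu'| .$$

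Let $\Pi$ be the spectral projection of $S_h$ for the eigenvalues above $c_1r^2$. The min-max principle and Weyl's bound give $\operatorname{rank}\Pi\le C(1+r^{-N})$. Moreover,
$$\|v-\Pi v\|\le C(c_1r^2+\lambda)\|v\|_H .$$
For small $c_1$ and large $C_0$, this part of $v$ can be absorbed in (3.1). Hence
$$\|v\|\le K^C\big(|\mu-\mu'|+\|\Pi v\|\big).$$

Cover the range of $(\Pi s,\mu)$ by closed cubes whose side is a sufficiently high power of $1/K$. This covers the solutions by $K^{C(1+r^{-N})}$ closed sets, within each of which $|v_i(Hv)_i|\le\vartheta\varepsilon$. On the segment between two solutions, the residual of (2.1) is $-\theta(1-\theta)v_i(Hv)_i$ with $0\le\theta\le1$. Thus any two points of one covering set are joined by a segment in $\mathcal N_\vartheta$.

By Theorem 3.3, a chain of successively intersecting covering sets leads from $\mu=1$ to $\mu=\varepsilon$. A shortest chain uses each set at most once. ∎

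## 5. An exponential lower bound for pathfollowing methods.

Let $\mathcal T$ be a triangulation of $\mathbb R^N$, with diameters at most $1$, that is periodic with respect to a lattice $\Lambda$. We call it *unbalanced* if its offsets are not all equal. We fix such a $\mathcal T$ and a ball $B_0\subset\Omega$, and constants may now depend on both.

A curve *crosses an interval $k$ times* if, at $k+1$ successive points, $\mu$ lies alternately above and below that interval. A polygon with this property has at least $k$ segments.

**Theorem 5.1.** *There are constants $c\in(0,1)$ and $p\ge2$ with the following property. Suppose that the mesh coincides with $h\mathcal T$ on $B_0$ and that*
$$h^2|\ln h|\le\lambda\le ch^{3/2}. \tag{5.1}$$
*Let $y_d=0$, and let $J$ be an integer with $1\le J\le cr^{-N}$. Then there is $y_c\in V_h$ with $\|y_c\|_\infty\le1$ such that, for $0\le\vartheta\le c/J$, every continuous curve in $\mathcal N_\vartheta$ from $\mu\ge4h^p$ to $\mu\le h^p/4$ crosses $[h^p,2h^p]$ at least $3^J$ times.*

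The proof comes after five lemmas. The first four reduce the problem on a ball of radius comparable to $r$ to a system of fixed size. The fifth shows that this system is a switch.

**The cell.** Choose nodes $x_\pm$ of $\mathcal T$ with different offsets, and denote their masses and centroids by $m_\pm$ and $\bar x_\pm$. After a lattice translation of $x_+$, the vectors $x_+-x_-$ and $\bar x_+-\bar x_-$ are linearly independent. The conditions
$$\omega\cdot(x_+-x_-)>0>\omega\cdot(\bar x_+-\bar x_-)$$
then define a nonempty open cone. Choose a unit vector $\omega$ in this cone that is parallel to a vector of the dual lattice. Then $\Lambda'=\Lambda\cap\omega^\perp$ is a lattice of rank $N-1$. With $A_0$ its covolume, put
$$\gamma_0=-\frac{m_+m_-}{(m_++m_-)A_0}\,\big[\omega\cdot(x_+-x_-)\big]\big[\omega\cdot(\bar x_+-\bar x_-)\big]>0 .$$

A *cell* is a ball of radius $R=\kappa r$, centered at a point of $h\Lambda$, whose threefold enlargement lies in $B_0$. The constant $\kappa$ is chosen in Lemma 5.2. We rescale the cell to the unit ball $B$ and write
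$$\hat h=h/R,\qquad\hat\lambda=\lambda/R^2,\qquad\hat m_i=m_i/R^N,\qquad\hat H=\nu^{-1}R^4H .$$
Then $\hat\lambda^2=\hat h^3/\kappa$. Up to Lemma 5.5, nodes and norms refer to the rescaled variable, and $\eta=\hat Hv$. Relations (2.2)–(2.4) and (3.1) give $v=\hat\lambda^2\eta+w$ and
$$\hat\lambda\|\eta\|+\|\nabla^2z\|+\hat h^{-2}\|w-z\|+\hat h^{N/2-2}\Big(\sum d_i^2\Big)^{1/2}\le C\|v\|_{\hat H}, \tag{5.2}$$
$$\|v\|_{\hat H}^2\le C\sum\hat m_i(v_i\eta_i)^++C\|v^-\|^2. \tag{5.3}$$

As $c\to0$ in (5.1), the numbers $h$, $R$, and $\hat h\le C|\ln h|^{-2}$ tend to zero. Limits and $o(1)$ below refer to arbitrary sequences of meshes, parameters, and cells with $c\to0$. They are therefore uniform over all cells.

The nodes $\hat h(x_\pm+\zeta)$, $\zeta\in\Lambda'$, are called *hinge nodes*. Let $F$ be the set of all other nodes in $B$. Put $\Sigma=B\cap\omega^\perp$ and
$$W=\{\phi\in H_0^2(B):\phi|_\Sigma=0\},\qquad Q(\psi,\phi)=\int_B\Delta\psi\,\Delta\phi-\kappa\gamma_0\int_\Sigma\partial_\omega\psi\,\partial_\omega\phi .$$
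The words "odd" and "even" refer to reflection in $\omega^\perp$.

**Lemma 5.2.** *There are $\kappa_0>0$, $\varphi\in W$, and points $\xi_\pm\in B\setminus\Sigma$ with $\varphi(\xi_\pm)=\pm1$ such that the following holds. Given $c_2>0$, for each sufficiently small $\delta>0$ there is $\kappa\in[\kappa_0,2\kappa_0]$ for which $Q$ is nondegenerate on $W$ and has the Green's function*
$$-\delta^{-1}\varphi(x)\varphi(x')+G'(x,x').$$
*The kernel $G'$ is symmetric, positive semidefinite, and bounded independently of $\delta$. Moreover,*
$$Q(\psi,\psi)+c_2\big[(\psi(\xi_+)^-)^2+(\psi(\xi_-)^-)^2\big]>0\qquad\text{for all }0\ne\psi\in W. \tag{5.4}$$

*Proof.* Consider the compact form $\int_\Sigma(\partial_\omega\psi)^2$ relative to $\|\Delta\psi\|^2$ on $H_0^2(B)$. It vanishes on even functions. Its eigenfunctions for nonzero eigenvalues are therefore odd and lie in $W$. These eigenvalues are those of the integral operator on $L^2(\Sigma)$ with kernel $\partial_\omega\partial_\omega'\Gamma$, where $\Gamma$ is the Green's function of the clamped plate.

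Boggio's formula [6, Lemma 2.27] reads, after a substitution,
$$\Gamma(x,x')=c_N\int_0^\Theta\frac{t\,dt}{(t+|x-x'|^2)^{N/2}},\qquad\Theta=(1-|x|^2)(1-|x'|^2),\quad c_N>0 .$$
On $\Sigma\times\Sigma$ the kernel is thus
$$Nc_N\int_0^\Theta t\,(t+|x-x'|^2)^{-N/2-1}\,dt .$$
It is positive and weakly singular. Hence the largest eigenvalue is simple.

Let $\varphi$ be a corresponding eigenfunction, scaled to take the values $\pm1$ at two mirror points $\xi_\pm$. Define $\kappa_0$ by $Q(\varphi,\varphi)=0$ and $\kappa$ by $Q(\varphi,\varphi)=-\delta$. For small $\delta$, the form $Q$ is uniformly coercive on the orthogonal complement of $\varphi$ in $W$. We take for $G'$ its reproducing kernel there.

Write $\psi=\rho\varphi+\psi'$ with $\psi'$ in this complement. Then $Q(\psi,\psi)\ge-\delta\rho^2+C^{-1}\|\Delta\psi'\|^2$. One of the values $\psi(\xi_\pm)$ is at most $-|\rho|+C\|\Delta\psi'\|$. Thus $\rho^2$ is bounded by a constant times the sum of $\|\Delta\psi'\|^2$ and the bracket in (5.4). This proves (5.4) for small $\delta$. ∎

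Since $\kappa\ge\kappa_0$ and $N\le3$, the quotients $\hat m_i/\hat\lambda^2$ have a positive lower bound that is independent of $\delta$. We take this bound as $c_2$. In the next three lemmas $\delta$ is fixed, and constants may depend on it.

Let $v$ vanish at all nodes outside $F$. Put $t_i=\hat m_i\eta_i$ for $i\in F$, and identify $t$ with the measure that has mass $t_i$ at $x_i$. By (5.2), $\|v-z\|\le C\hat\lambda\|v\|_{\hat H}$. Since $v=0$ outside $2B$, Poincaré's inequality and (5.2) yield
$$\|z\|_{H^2(3B)}+\max_i|v_i|\le C\|v\|_{\hat H}. \tag{5.5}$$
For the second term we used $\hat\lambda^2|\eta_i|\le C\hat\lambda\hat h^{-N/2}\|v\|_{\hat H}$.

**Lemma 5.3.** *Let $v$ vanish at all nodes outside $F$.*

(a) *If $t\ge0$ and $K\subset B\setminus\Sigma$ is compact, then $t(K)\le C_K\|v\|_{\hat H}$ for small $\hat h$.*

(b) *If $\|v\|_{\hat H}$ is bounded, then along a subsequence $v\to w_0$ in $L^2$ and $w\to w_0$ uniformly on $B$, with $w_0\in W$.*

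(c) *If in addition $t\to t_0$ weakly as measures on $\bar B$, then $Q(w_0,\phi)=\int\phi\,dt_0$ for all $\phi\in W$.*

*Proof.* (a) Let $A=-\Delta+R^2$, with Galerkin version $A_h=R^2S_h^{-1}$. Put $y=(1+\hat\lambda A_h)^{-1}v$ and $u=A_hy$. Then $\|u\|\le\|v\|_{\hat H}$ and
$$(1+\hat\lambda A_h)\eta=A_hu+\nu^{-1}R^4y .$$
We test with the Ritz projection of $\phi\in C_c^\infty(B)$, which differs from $\phi$ by $O(\hat h^2)$ in $L^2$. Since $\hat h^2/\hat\lambda\to0$,
$$(\eta,\phi)+\hat\lambda(\eta,A\phi)=(u,A\phi)+o(1)\|v\|_{\hat H}. \tag{5.6}$$
In particular, $|(\eta,\phi)|\le C_\phi\|v\|_{\hat H}$. A nonnegative $\phi\in C_c^\infty(B\setminus\Sigma)$ that equals $1$ near $K$ gives (a).

(b) By (5.5), we may assume $z\rightharpoonup w_0$ in $H^2(3B)$. The asserted convergences follow from (5.2), and $w_0$ vanishes outside $B$.

Let $\pi_\pm$ be the step functions on $\omega^\perp$ with the values $\hat h^{-1}w(\hat h(x_\pm+\zeta))$ on the cells of the lattice $\hat h\Lambda'$. At hinge nodes we have $w_i=-\hat\lambda^2\eta_i$. Therefore
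$$\|\pi_\pm\|_{L^2(\Sigma)}\le C\hat\lambda\|\eta\|\le C .$$
With uniform convergence of $w$, this shows $w_0=0$ on $\Sigma$.

(c) We may assume $\pi_\pm\rightharpoonup\pi_\pm^0$ in $L^2(\Sigma)$. On each lattice cell, compare $\pi_+-\pi_-$ with the mean of $(x_+-x_-)\cdot\nabla z$ over that cell. The two expressions agree if $w=z$ is affine. By the Bramble–Hilbert lemma and (5.2), their difference is $O(\hat h^{1/2})$ in $L^2(\Sigma)$. The traces of $\nabla z$ converge and $w_0|_\Sigma=0$, so
$$\pi_+^0-\pi_-^0=\omega\cdot(x_+-x_-)\,\partial_\omega w_0. \tag{5.7}$$

For $\phi\in C_c^\infty(B)$ and small $\hat h$,
$$(\eta,\phi)=\sum_{i\in F}t_i\bar\phi_i-\kappa\hat h^{N-2}\sum_{\zeta\in\Lambda'}\sum_\pm m_\pm\,\pi_{\pm,\zeta}\,\bar\phi_{\pm,\zeta}, \tag{5.8}$$
where the index $(\pm,\zeta)$ denotes the respective hinge node. The left side and the first sum are bounded. Multiplying by $\hat h$ and passing to the limit gives
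$$m_+\pi_+^0+m_-\pi_-^0=0. \tag{5.9}$$

Now let $\phi$ vanish on $\Sigma$. Then
$$\bar\phi_{\pm,\zeta}=\hat h\,(\omega\cdot\bar x_\pm)\,\partial_\omega\phi(\hat h\zeta)+O(\hat h^2).$$
By (5.7) and (5.9), the right side of (5.8) tends to
$$\int\phi\,dt_0+\kappa\gamma_0\int_\Sigma\partial_\omega w_0\,\partial_\omega\phi .$$
Applied to $A\phi$, formula (5.8) shows $\hat\lambda(\eta,A\phi)=O(\hat\lambda/\hat h)=o(1)$. Also $y=v-\hat\lambda u\to w_0$. Testing $u=A_hy$ with Ritz projections therefore gives $u\rightharpoonup-\Delta w_0$ in $L^2(B)$. Thus (5.6) yields the claim for these $\phi$.

Such test functions are dense in $W$. Indeed, the odd part of an element of $W$ is a limit of odd test functions. Its even part has zero trace and zero normal derivative on $\Sigma$, and so lies in $H_0^2$ of both half balls. ∎

Let $\alpha$ be the reciprocal of a large integer, to be fixed in Lemma 5.6. Choose a set $P\subset F$ of $\alpha^{-2}+2$ nodes, labeled $0,1,2,\dots$, that are lattice translates of one another. Node $0$ lies within $O(\hat h)$ of $\xi_-$, and the others lie within $O(\hat h)$ of $\xi_+$. They have a common mass $\hat m$. Define vectors on $P$ by
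$$e=(-1,1,1,\dots,1),\qquad g^0=(1,1,\alpha^{-1},\dots,\alpha^{-1}).$$

**Lemma 5.4.** *For small $c$, the principal submatrix $\hat H_{FF}$ is invertible. The matrix $G$ defined by $v_F=Gt$ has bounded entries, and*
$$G_{PP}=-\delta^{-1}ee^T+G_1+o(1),$$
*where $G_1$ is symmetric, positive semidefinite, and bounded independently of $\delta$.*

*Proof.* We claim that $\|v\|_{\hat H}\le C\sum|t_i|$. Otherwise there is a sequence with $\|v\|_{\hat H}=1$ and $\sum|t_i|\to0$. Lemma 5.3 and the nondegeneracy of $Q$ give $v\to0$ in $L^2$. This contradicts (5.3) and (5.5). Invertibility follows, and (5.5) bounds the entries of $G$.

If $t$ is a unit mass at a node of $P$, Lemma 5.3 shows that $w$ converges uniformly to the Green's function of $Q$. Since $v_i=w_i+\hat\lambda^2t_i/\hat m_i$, the formula holds with $G_1$ equal to the matrix of values of $G'$ plus $(\hat\lambda^2/\hat m)I$. ∎

The next lemma shows that large slacks switch off all nodes in $F\setminus P$.

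**Lemma 5.5.** *Fix $C_1$, and let $c$ be small. Let $L\ge\hat h^{-N-1}$, and suppose that $|g_i|\le C_1$ on $P$ and $L\le g_i\le2L$ on $F\setminus P$. If*
$$t>0,\qquad s=Gt+g>0,\qquad s_it_i\le C_1\quad\text{on }F,$$
*then $t_i\le C$ on $P$ and $t_i\le2C_1/L$ on $F\setminus P$. The constant $C$ does not depend on $L$.*

*Proof.* Put $v=Gt$, extended by zero. Call $i\in F\setminus P$ a contact node if $v_i<-L/2$. At contact nodes, $t_iv_i<0$. At the other nodes of $F\setminus P$ we have $t_i\le2C_1/L$, so their total mass is $O(\hat h)$. On $P$ we have $t_iv_i\le C_1(1+t_i)$, and $t_i\le C\|v\|_{\hat H}$ by Lemma 5.3(a). With (5.5) and (5.3), this gives
$$\sum_F(t_iv_i)^+\le C(1+\|v\|_{\hat H}),\qquad\|v\|_{\hat H}\le C(1+\|v^-\|)\le CL. \tag{5.10}$$

Suppose that $T=\|v\|_{\hat H}\to\infty$ along a sequence. Apply Lemma 5.3(b) to $v/T$. The limit $w_0$ is nonzero by (5.10).

At contact nodes, $w_i/T\le v_i/T\le-1/C$. Since $w_0$ vanishes on $\Sigma\cup\partial B$, these nodes stay in a compact subset of $B\setminus\Sigma$. By Lemma 5.3(a), the measures $t/T$ are bounded. Along a subsequence, Lemma 5.3(c) gives
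$$Q(w_0,w_0)=\lim T^{-2}\sum_Ft_iw_i=\lim T^{-2}\sum_F\Big(t_iv_i-\frac{\hat m_i}{\hat\lambda^2}(v_i-w_i)^2\Big).$$
On $P$ we have $v_i-w_i\ge(w_i+C_1)^-$. Together with (5.10), this contradicts (5.4).

Hence $\|v\|_{\hat H}\le C$. By (5.5) there are no contact nodes, and both assertions follow. ∎

We now study the reduced system on $P$,
$$t>0,\qquad t_i\big(g+d+(\mathcal E-ee^T)t\big)_i=\alpha\sigma(1+\theta_i). \tag{5.11}$$
A pair $(t,\sigma)$ is an *$\epsilon$-solution* if it satisfies (5.11) for some $d,\theta$ with $|d|_\infty,|\theta|_\infty\le\epsilon$.

**Lemma 5.6.** *Fix a sufficiently small $\alpha$. For every $C_2$ there are $\epsilon_0>0$ and $C_3$ with the following property. Given a matrix with $\|\mathcal E\|\le\epsilon_0$ and numbers $a\in[1,1.1]$, $b\in[3.9,4]$, there is*
$$g=\beta(g^0+\gamma e),\qquad\beta\in[\tfrac12,2],\quad\gamma\in[\tfrac32,2],$$
*such that the following holds for all $\epsilon\le\epsilon_0$. Let a continuous curve of $\epsilon$-solutions with $\sum t_i\le C_2$ and $\frac12\le\sigma\le5$ join $\{\sigma>b+C_3\epsilon\}$ and $\{\sigma<a-C_3\epsilon\}$. Then it consists of three consecutive arcs, each joining $\{\sigma\ge b-C_3\epsilon\}$ and $\{\sigma\le a+C_3\epsilon\}$.*

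*Proof.* (i) *The unperturbed curve.* First take $\beta=1$, and allow $\sigma\in[\frac16,6]$ and $\sum t_i\le2C_2$. Put $\rho=\gamma-e\cdot t$. For $\mathcal E=0$ and $d=\theta=0$, system (5.11) says that $|\rho|<1$, that $t_i=\alpha\sigma/(g_i^0+\rho e_i)$, and that
$$\sigma=\Phi_0(\rho):=\frac{\gamma-\rho}{k(\rho)},\qquad k(\rho)=\frac1{1+\alpha\rho}-\frac{2\alpha\rho}{1-\rho^2}.$$
The function $k$ decreases from $+\infty$ to $-\infty$, and $k(0)=1$. As $\alpha\to0$, it tends to $1$ locally uniformly. Let $I=k^{-1}([\frac1{20},20])$. We fix $\alpha$ so small that, for all $\gamma\in[\frac32,2]$,
$$\min_{I\cap[0,1)}\Phi_0\in[\gamma-1,\gamma-0.95],\qquad\max_{I\cap(-1,0]}\Phi_0\in[\gamma+0.95,\gamma+1].$$
All unperturbed solutions under consideration have $k(\rho)\in[\frac1{12},18]$, so $\rho$ is interior to $I$.

(ii) *Perturbation.* Regard $(\rho,\gamma)\in I\times[\frac32,2]$ as parameters in the equations
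$$t_i(g^0+\rho e+d+\mathcal Et)_i=\alpha\sigma(1+\theta_i),\qquad e\cdot t=\gamma-\rho .$$
Without perturbation, this is a linear system for $(t,\sigma)$. It is regular because $k(\rho)\ne0$. The implicit function theorem gives a locally unique solution that is smooth in all parameters. Let $\Phi(\rho)$ be its $\sigma$-component for $d=\theta=0$.

By compactness, if $\epsilon_0$ is small, every $\epsilon$-solution in the stated bounded range has $\rho\in I$ and coincides with this local solution. We may therefore assume
$$|\sigma-\Phi(\rho)|\le C\epsilon,\qquad|\Phi-\Phi_0|\le0.01\ \text{ on }I. \tag{5.12}$$

(iii) *The three arcs.* Let $b_\gamma$ be the maximum of $\Phi$ on $I\cap(-1,0]$, attained at $\rho_1$. Let $a_\gamma$ be its minimum on $I\cap[0,1)$, attained at $\rho_2$. These numbers lie within $0.06$ of $\gamma+1$ and $\gamma-1$, respectively, and $\rho_1<\rho_2$. Since $k$ decreases,
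$$\Phi_0\le\frac\gamma{\gamma-1}\Phi_0(\rho_2)\ \text{ on }[0,\rho_2],\qquad\Phi_0\ge\frac\gamma{\gamma+1}\Phi_0(\rho_1)\ \text{ on }[\rho_1,0].$$
It follows that $\Phi\le b_\gamma$ for all $\rho\le\rho_2$ and $\Phi\ge a_\gamma$ for all $\rho\ge\rho_1$.

By (5.12), a curve from $\sigma>b_\gamma+C\epsilon$ to $\sigma<a_\gamma-C\epsilon$ starts with $\rho>\rho_2$ and ends with $\rho<\rho_1$. It passes $\rho_2$, where $\sigma\le a_\gamma+C\epsilon$. Later it passes $\rho_1$, where $\sigma\ge b_\gamma-C\epsilon$. These two points give the three arcs.

(iv) *Adjustment of the thresholds.* The ratio $b_\gamma/a_\gamma$ is continuous in $\gamma$. It exceeds $4.3$ at $\gamma=\frac32$ and is below $3.3$ at $\gamma=2$. Choose $\gamma$ with $b_\gamma/a_\gamma=b/a$, and put $\beta^2=a/a_\gamma\in[0.9,2.5]$. Multiplying $t,g,d$ by $\beta$ and $\sigma$ by $\beta^2$ preserves (5.11) and proves the claim. ∎

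*Proof of Theorem 5.1.* We place one switch in each of $J$ cells and make all nodes outside the sets $F$ strongly active. The switches then interact only through $\mu$, up to negligible errors. Each of them triples the number of crossings.

(i) *Constants and data.* Fix $\alpha$ by Lemma 5.6, and put $C_2=40\alpha|P|+160$. This determines $\epsilon_0$ and $C_3$. Fix $\delta$ so small that Lemma 5.2 applies and $\delta\|G_1\|\le\min(\epsilon_0/2,1/8)$. The constant $c$ is chosen last.

For small $c$, there are $J$ cells with disjoint threefold enlargements. Denote their node sets by $F_j\supset P_j$, with the $P_j$ translates of one another, and their matrices by $G^j$. By Lemma 5.4,
$$\mathcal E_j:=\delta G^j_{P_jP_j}+ee^T=\delta G_1+o(1)$$
has norm at most $\epsilon_0$. Define $g^j$ on $P_j$ by Lemma 5.6, with $\mathcal E=\mathcal E_j$ and the thresholds
$$a_j=1+\frac j{10J},\qquad b_j=4-\frac j{10J}.$$
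On $F_j\setminus P_j$ put $g^j=3L/2$, where $L=h^{-2N-2}$.

Write $\hat q=\nu^{-1}R^4q$ and $\hat\mu=\nu^{-1}R^4\mu$. We choose
$$\hat q_{F_j}=-\hat H_{F_jF_j}g^j,\qquad\hat q_i=h^{-p_1}\quad\text{for }i\notin\textstyle\bigcup_jF_j,$$
with a large constant $p_1$. Define $\sigma$ by $\hat m\hat\mu=\delta\alpha\sigma$. In (ii) and (iii) we consider any point of $\mathcal N_\vartheta$ with $\frac12\le\sigma\le5$.

(ii) *Decoupling.* Corollary 3.2 gives $\|s\|_\infty+\|\hat Hs\|_\infty\le h^{-C}$. The exponent does not depend on $p_1$, because only $q^-$ enters. Hence $s_i\le h^{p_1-C}$ outside $\bigcup F_j$.

Next we use the following bound from [3]. If a symmetric matrix has its spectrum in $[\beta_0,\beta_1]\subset(0,\infty)$, the $(i,l)$ entry of its inverse is at most $2\beta_0^{-1}\exp(-\operatorname{dist}(i,l)\sqrt{\beta_0/\beta_1})$ in modulus. Here the distance is taken in the graph of the matrix. We have
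$$H=X^2+\nu\lambda^{-2}(1-X)^2,\qquad X=\big(\mathbf M+\lambda(\mathbf K+\mathbf M)\big)^{-1}\mathbf M,$$
and the inverted matrix has its spectrum in $[h^N/C,\,C\lambda h^{N-2}]$. In the original coordinates, therefore,
$$|H_{il}|\le h^{-C}\exp\big(-|x_i-x_l|/(C\sqrt\lambda)\big).$$
Different cells are at least $R$ apart, and
$$R/\sqrt\lambda=\kappa(\lambda/h^2)^{3/2}\ge\kappa|\ln h|^{3/2}.$$
Their coupling is thus smaller than every power of $h$.

Put $t_i=\hat m_i(\hat Hs+\hat q)_i>0$. For large $p_1$ and small $c$, we conclude that
$$s_{F_j}=G^jt_{F_j}+g^j+O(h^{N+2}).$$

(iii) *Reduction to $P_j$.* Apply Lemma 5.5, with the error term included in $g$. It shows that $t$ is bounded on $P_j$ and has total mass $O(h^{N+2})$ on $F_j\setminus P_j$. Hence $\tilde t=t_{P_j}/\delta$ and $\sigma$ form an $\epsilon$-solution of (5.11), where $\epsilon=\vartheta+h^{N+1}$.

It remains to check that $\sum\tilde t_i\le C_2$. Put $\rho=\beta\gamma-e\cdot\tilde t$. Since $\tilde t$ is bounded for fixed $\delta$,
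$$s_{P_j}=\beta g^0+\rho e+\delta G_1\tilde t+o(1).$$
Positivity at the nodes $0$ and $1$ gives $|\rho|\le3+\delta|G_1\tilde t|$. Therefore $\rho^2\le18+\frac14\delta\,\tilde t^TG_1\tilde t$. Scalar multiplication by $\tilde t$ now yields
$$10\alpha|P|\ \ge\ \tfrac14\sum\tilde t_i-2\rho^2-4+\delta\,\tilde t^TG_1\tilde t\ \ge\ \tfrac14\sum\tilde t_i-40 ,$$
as required.

(iv) *Counting.* We have $\vartheta\le c/J$ and $h^N\le r^N\le c/J$. For small $c$, it follows that $\epsilon\le\epsilon_0$ and $C_3\epsilon<1/(20J)$.

Take a curve in $\mathcal N_\vartheta$ from $\sigma=5$ to $\sigma=\frac12$ that stays between these values. By Lemma 5.6, the first cell splits it into three arcs. Suppose that $j$ cells have produced $3^j$ consecutive arcs, each joining $\{\sigma\ge b_j-C_3\epsilon\}$ and $\{\sigma\le a_j+C_3\epsilon\}$. Since
$$b_j-C_3\epsilon>b_{j+1}+C_3\epsilon,\qquad a_j+C_3\epsilon<a_{j+1}-C_3\epsilon,$$
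cell $j+1$ splits each of these arcs into three. After $J$ steps, the curve has been shown to cross $\frac32\le\sigma\le3$ at least $3^J$ times.

(v) *Normalization.* Put $y_c=H^{-1}q$, and let $\mu_*$ correspond to $\sigma=\frac32$. For some constant $p_2\ge1$, we have $\|y_c\|_\infty\le h^{-p_2}$ and $\mu_*\ge h^{p_2}$. The definition of $\mathcal N_\vartheta$ is invariant under $(s,y_c,\mu)\mapsto(\tau s,\tau y_c,\tau^2\mu)$. Take $p=3p_2$ and $\tau^2=h^p/\mu_*$. Then $\|\tau y_c\|_\infty\le1$, and $\mu=\frac23\sigma h^p$ after scaling. Every curve in the theorem contains a subarc to which (iv) applies. ∎

**Corollary 5.7.** *For the data of Theorem 5.1, system (2.1) has at least $3^J$ solutions for every $\mu\in[h^p,2h^p]$.*

*Proof.* The curve of Theorem 3.3 can be chosen without self-intersections. Apply Theorem 5.1 with $\vartheta=0$. ∎

For the short-step method, a single switch already gives failure in a neighborhood of fixed width.

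**Corollary 5.8.** *Take the data of Theorem 5.1 with $J=1$, and let $\vartheta_0=c^2/9$. Let $\mu^0\ge4h^p$ and let $\mu^k\downarrow0$ be arbitrary. If $s^{k+1}$ results from $s^k$ by a Newton step for $Hs+q-\mu^{k+1}/s=0$, then the pairs $(s^k,\mu^k)$ cannot all lie in $\mathcal N_{\vartheta_0}$.*

*Proof.* Suppose they do, and consider one step from $(s,\mu)$ to $(s',\mu')$. Put $x=(s'-s)/s$, $\eta=Hs+q$, and $\eta'=Hs'+q$. The Newton equation gives $\eta'=\mu'(1-x)/s$. Thus $s'\eta'=\mu'(1-x^2)$, and $|x|\le\sqrt{\vartheta_0}$.

Along the connecting segment, the product of slack and multiplier equals
$$(1-\theta)s\eta+\theta s'\eta'-\theta(1-\theta)\,x\,\big(\mu'(1-x)-s\eta\big).$$
The segment therefore lies in $\mathcal N_{3\sqrt{\vartheta_0}}=\mathcal N_c$. We obtain a curve in $\mathcal N_c$ along which $\mu$ is monotone, contrary to Theorem 5.1. ∎

## 6. Examples.

Let $c_i$ be the centroid of the support of $\phi_i$. Integration over each simplex gives
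$$\bar x_i-x_i=\frac{N+1}{N+2}\,(c_i-x_i).$$

**6.1. Example 1.** The chevron triangulation arises from the Friedrichs–Keller triangulation of $\mathbb Z^2$ by flipping the diagonals in every other column. Each node belongs to six triangles of equal area. Relative to the node, their centroids have the heights $\frac13,-\frac13,-\frac23$, each twice. The signs are reversed in the next column of nodes. The offsets are therefore $(0,\pm\frac16)$, and Theorem 5.1 applies to the uniform chevron meshes of the unit square.

**6.2. Example 2.** In the Friedrichs–Keller triangulation of $\mathbb Z^2$ and the Kuhn triangulation of $\mathbb Z^3$, all offsets vanish. Move the nodes of $4\mathbb Z^N$ by a fixed, arbitrarily small vector $b\ne0$. Their patches do not change, so their offsets become $-\frac{N+1}{N+2}b$. The node $(2,\dots,2)$ keeps the offset zero. Theorem 5.1 thus applies to the square and the cube if the interior nodes are moved in this way. Its constants depend on $b$.

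## 7. Dependence on the Lavrentiev parameter.

Consider the least number of segments of a polygon in $\mathcal N_{h^N}$ from $\mu=1$ to $\mu=h^p/4$. Let $\mathcal L$ be its supremum over all data with $\|y_d\|_\infty,\|y_c\|_\infty\le1$.

**Corollary 7.1.** *On the meshes of Theorem 5.1, the bounds (1.1) hold throughout the range (5.1). In particular, for $\lambda=h^a$ with $\frac32<a<2$,*
$$\lim_{h\to0}\frac{\ln\ln\mathcal L}{|\ln h|}=N(2a-3).$$

*Proof.* For the lower bound, use Theorem 5.1 with $J=\lfloor cr^{-N}\rfloor\ge1$, noting that $h^N\le c/J$. The upper bound is Theorem 4.1. ∎

The upper end of the range (5.1) has the right order. For $\lambda\ge Ch^{3/2}$, the last term of (3.1) can be absorbed. Two solutions with the same $\mu$ then coincide, and the path cannot turn. We have not removed the factor $|\ln h|$ from (1.1), and the lower bound does not cover $\lambda<h^2|\ln h|$.

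The effect can be avoided by lumping the barrier term. If $\mathbf M(\mu/s)$ in [15, (6.9)] is replaced by the vector $(m_i\mu/s_i)_i$, the system becomes the optimality condition for
$$\tfrac12(s,Hs)+(q,s)-\mu\sum_im_i\ln s_i .$$
This function is strictly convex, and the weights $m_i$ are comparable. By [13], $O(\sqrt n)$ Newton steps per halving of $\mu$ then suffice on the same meshes, for all $\lambda>0$ and all data.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[2] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, third edition, 2008.

[3] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43:491–499, 1984.

[4] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.*, 113:1–14, 2008.

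[5] C. Foias and R. Temam. Structure of the set of stationary solutions of the Navier–Stokes equations. *Comm. Pure Appl. Math.*, 30:149–164, 1977.

[6] F. Gazzola, H.-C. Grunau, and G. Sweers. *Polyharmonic Boundary Value Problems*. Springer, 2010.

[7] J. E. Goodman, J. Pach, and C. K. Yap. Mountain climbing, ladder moving, and the ring-width of a polygon. *Amer. Math. Monthly*, 96:494–510, 1989.

[8] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[9] F. Kruse and M. Ulbrich. A self-concordant interior point approach for optimal control with state constraints. *SIAM J. Optim.*, 25:770–806, 2015.

[10] J. Leray and J. Schauder. Topologie et équations fonctionnelles. *Ann. Sci. École Norm. Sup.*, 51:45–78, 1934.

[11] C. Meyer, A. Rösch, and F. Tröltzsch. Optimal control of PDEs with regularized pointwise state constraints. *Comput. Optim. Appl.*, 33:209–228, 2006.

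[12] K. G. Murty. Computational complexity of complementary pivot methods. *Math. Programming Stud.*, 7:61–73, 1978.

[13] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[14] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[15] U. Prüfert, F. Tröltzsch, and M. Weiser. The convergence of an interior point method for an elliptic control problem with mixed control-state constraints. *Comput. Optim. Appl.*, 39:183–218, 2008.

[16] A. Schiela. An interior point method in function space for the efficient solution of state constrained optimal control problems. *Math. Program.*, 138:83–114, 2013.

[17] D. Wachsmuth and G. Wachsmuth. How not to discretize the control. arXiv:1603.07099, 2016.

[18] M. Weiser. Interior point methods in function space. *SIAM J. Control Optim.*, 44:1766–1786, 2005.
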